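\documentclass[11pt]{article}
\usepackage{amssymb, amsmath}
\newcommand{\eq}{\triangleq}
\newcommand{\E}{{\mathsf E}}
\newcommand{\x}{{\textbf{\textit{x}}}}
\newcommand{\z}{{\textbf{\textit{z}}}}

\begin{document}

\begin{center}
{\Large\bf Symmetric and Ordinary Disjunctive List-Decoding Codes:\\[4pt]
Upper Bounds Independent of the List Size}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.}\quad
We show that symmetric disjunctive list-decoding (SLD) codes of strength $2$ have rate less than
$0.5874$ for every list size. For ordinary disjunctive list-decoding (LD) codes we obtain $0.4295$ at
strength $2$ and $0.937/s$ at every strength $s$. For large lists, the earlier bounds were the entropy
bounds $3/4$, $1/2$ and $1/s$. It follows that SLD codes do not give optimal two-stage symmetric search
for two defective units.
\medskip

\section{Statement of Problem and Results}
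\subsection{Notations and Definitions}
\indent\indent
Logarithms are binary, $[N]\eq\{1,\dots,N\}$, and $H$, $I$, $\E$ stand for entropy, mutual information
and expectation. Put
$$
h(p)\eq-p\log p-(1-p)\log(1-p),\qquad
d(p\,\|\,q)\eq p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.
$$
A {\em code} of length $N$ and size $t$ is a sequence of columns $\x(1),\dots,\x(t)\in\{0,1\}^N$.
The {\em symmetric disjunctive sum} (SDS) of several columns shows their common symbol at each position
where they all agree, and the erasure $*$ at the other positions. The columns
{\em symmetrically cover} a column $\z$ if $\z$ agrees with their SDS outside the erasures. They
{\em cover} $\z$ if $\z$ has $0$ wherever they all have $0$.

\textbf{Definition 1.}~\cite{dr83,src}.\quad
A code is an {\em LD $s_L$-code} (an {\em SLD $s_L$-code}) if no $s$ of its codewords cover
(symmetrically cover) $L$ further codewords.

The largest sizes of such codes of length $N$ are $t_{ld}(N,s,L)$ and $t_{sld}(N,s,L)$, and the rates are
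$$
R_L(s)\eq\varlimsup_{N\to\infty}\frac{\log t_{ld}(N,s,L)}{N},\qquad
R^*_L(s)\eq\varlimsup_{N\to\infty}\frac{\log t_{sld}(N,s,L)}{N}.
$$
Both rates are nondecreasing in $L$. We write $R_\infty(s)$ and $R^*_\infty(s)$ for their limits.

\subsection{Known Bounds}
\indent\indent
D'yachkov, Vorobyev, Polyanskii and Shchukin~\cite{src} give the relations
\begin{equation}\label{rel}
R_L(s)\le R^*_L(s)\le\min\{2R_L(s),\,R_L(s-1)\}.
\end{equation}
Their random coding bounds for SLD codes~\cite{src} and for LD codes~\cite{d14} have the same limit as
$L\to\infty$, namely
\begin{equation}\label{low}
\underline R_\infty(s)\eq\log\left(1+\frac{(s-1)^{s-1}}{s^s}\right).
\end{equation}
Here $\underline R_\infty(2)=0.3219\dots$, and $s\underline R_\infty(s)\to0.5307\dots$ as $s\to\infty$.
We ask how far~\eqref{low} can be raised.

The known combinatorial upper bounds weaken as $L$ grows. The recurrent bound of~\cite{d14} on $R_L(s)$
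equals $1/s$ whenever $L\ge s$, and the bound $R^*_L(s)\le L/(s+L-1)$ of~\cite{mac} tends to $1$.
To our knowledge, the best published bounds for large $L$ come from the entropy of a test outcome
(see~\cite{dr83,mac}). For LD codes the entropy bound is $1/s$. For SLD codes it is $3/4$ at $s=2$ and
is never less than $1/s$.

\subsection{Upper Bounds Independent of the List Size}
\indent\indent
Introduce the constants
$$
\alpha\eq\frac{4\,(1+2^{1/4})}{(1+\sqrt2)^2}=1.5024\dots,\qquad
\gamma\eq\frac98\left(1+\frac{81}{392}\Big(\frac{45}{49}\Big)^{5/9}\right)=1.3467\dots
$$

\textbf{Theorem 1.}\quad (Codes of strength $2$).\quad
{\em Let $N\ge1$ and $L\ge1$.
\newline
{\bf 1.} We have $t_{sld}(N,2,L)\le(L+1)\,\alpha^N$. Hence $R^*_\infty(2)\le\log\alpha<0.5874$.
\newline
{\bf 2.} We have $t_{ld}(N,2,L)\le(L+1)\,\gamma^N$. Hence $R_\infty(2)\le\log\gamma<0.4295$.
\newline
{\bf 3.} There is an absolute constant $C$ such that every LD $2_L$-code of length $N$, size $t$ and
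constant weight $QN$, $0<Q\le1/4$, satisfies}
$$
\log t\le\log(L+1)+N\left(h(Q)-2Q+CQ^2\right).
$$

Statements 1 and 2 improve the bounds of Section~1.2 for every $L\ge2$. For $L=1$ better bounds are
known. Statement~3 shows that the constant-weight ensemble of~\cite{d14,src} is optimal for LD codes of
strength $2$ up to the term $CQ^2$, in the limit $L\to\infty$. Indeed, two words of weight $w=QN$ cover
a random one with probability at most $\binom{2w}{w}/\binom Nw$, so random coding with deletion gives
the rate $\frac{L}{L+1}(h(Q)-2Q)$.

For an arbitrary strength, put
$$
\rho(s)\eq
\begin{cases}
0.859/s, & \text{if $s$ is even},\\
0.3122, & \text{if $s=3$},\\
0.859\cdot0.72^{2/(s-1)}/(s-1), & \text{if $s\ge5$ is odd}.
\end{cases}
$$

\textbf{Theorem 2.}\quad (Codes of arbitrary strength).
\newline
{\em {\bf 1.} For all $s\ge2$, $L\ge1$ and $N\ge1$ we have $t_{ld}(N,s,L)\le(s+L-1)\,2^{\rho(s)N}$.
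Hence
$$
R_\infty(s)\le\rho(s)<\frac{0.937}{s}.
$$
{\bf 2.} For $s\ge3$ we have $R^*_\infty(s)\le\rho(s-1)$. This bound is less than $1/s$ for $s\ge9$, and
it equals $(0.859+o(1))/s$ as $s\to\infty$.}

Thus the constant $0.5307$ of~\cite{src} cannot be raised above $0.859$. Table~\ref{tab} lists the bounds
for small $s$. A gap remains in every column. For SLD codes with $3\le s\le8$ we claim no improvement on
the entropy bound.

\begin{table}[ht]
\caption{Bounds on the limiting rates}\label{tab}
\begin{tabular*}{\textwidth}{@{\extracolsep{\fill}}lcccccc}
\hline
 & $R^*_\infty(2)$ & $R_\infty(2)$ & $R_\infty(3)$ & $R_\infty(4)$ & $R_\infty(5)$ & $R_\infty(6)$\\
\hline
Lower bound~\eqref{low} & $0.3219$ & $0.3219$ & $0.1993$ & $0.1446$ & $0.1135$ & $0.0935$\\
Theorems 1 and 2 & $0.5874$ & $0.4295$ & $0.3122$ & $0.2148$ & $0.1823$ & $0.1432$\\
Entropy bound & $0.7500$ & $0.5000$ & $0.3334$ & $0.2500$ & $0.2000$ & $0.1667$\\
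\hline
\end{tabular*}
\end{table}

\textbf{Remark 1.}\quad
A standard concatenation shows that $0.5874$ cannot be replaced by a number below $0.4$. The shortened
Nordstrom--Robinson code has $128$ words of length $15$ at mutual distances $6$, $8$ and $10$. Since
$6+6>10$, no two of its words symmetrically cover a third (see~\cite{cs03}). Form each codeword from $m$
independent random words of this code. Two codewords then symmetrically cover $L$ given others with
probability at most $2^{-6mL}$, and deletion gives $R^*_L(2)\ge\frac25\cdot\frac L{L+1}$. We do not know
whether $R^*_\infty(2)>R_\infty(2)$.

\textbf{Remark 2.}\quad
Statement~1 of Theorem~1 does not extend to codes in which one only knows that each SDS comes from at
most $r$ ordered pairs. The code $\{000,100,010,001,111\}$ has $r=2$, so a bound $t\le\sqrt r\,c^N$
requires $c\ge(25/2)^{1/6}>1.52>\alpha$.

\subsection{Application to Two-Stage Symmetric Group Testing}
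\indent\indent
Suppose that one or two of $t$ units are defective. A stage of testing assigns a binary column to every
unit and returns the SDS of the columns of the defective units. The {\em rate} of a family of procedures
is the limit of $\log t$ divided by the worst-case number of tests. The two-stage procedures
of~\cite{src} use an SLD $2_L$-code in the first stage. By Theorem~1 their rate is less than $0.5874$,
even if $L$ grows as $t^{o(1)}$.

\textbf{Proposition 1.}\quad
{\em There are zero-error two-stage procedures for this problem with rate greater than $0.646$.}

\textbf{Proof of Proposition 1.}\quad
In the first stage use all $t=\binom{3w}{w}$ columns of length $3w$ and weight $w$. An outcome without
erasures is the column of the only defective unit. Any other outcome has at most $2w$ erasures, so at
most $4^w$ pairs of units are consistent with it. These pairs are disjoint, because the outcome and one
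member of a pair determine the other member. Label the pairs by distinct words of length
$\lceil w\log_34\rceil$ over $\{0,1,*\}$. In the second stage give each pair two columns whose SDS is its
label. The outcome identifies the defective pair, and the rate is $3h(1/3)/(3+\log_34)=0.6464\dots$
$\square$

\textbf{Corollary 1.}\quad
{\em Two-stage symmetric search for at most two defective units cannot reach its optimal rate with an SLD
$2_L$-code, $L=t^{o(1)}$, in the first stage.}

The same holds for LD codes and ordinary tests, where Vorobyev's two-stage algorithm~\cite{v19} has rate
$1/2>0.4295$.

\section{Proof of Theorem 1}
\indent\indent
We split a codeword into two parts and count the codewords that contain each part. For $L=1$ such
splittings go back to~\cite{dr82,eff82}, where one part must belong to a single codeword. This fails for
$L\ge2$. A plain count also meets an obstacle: a pair of codewords with a large intersection is counted
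exponentially many times, and the number of such pairs is unknown. We build the splitting from these very
pairs, so that their number appears on both sides of the count and cancels.

The other tools are standard. Counting by entropy is done as in~\cite{kr11}. Lemma~3 follows the
coordinate-by-coordinate arguments of Wyner and Ziv~\cite{wz73} and Marton~\cite{m86}. Error terms are
removed by the tensor power trick. The five lemmas below are proved in the Appendix.

Let $E$ be a finite ordered set. Call a sequence $B_1,\dots,B_t$ of subsets of $E$ an
{\em $\ell$-family} if, for all $j',j''\in[t]$, at most $\ell$ indices $j$ satisfy
$B_j\subseteq B_{j'}\cup B_{j''}$. A subfamily of an $\ell$-family is an $\ell$-family. The
{\em $m$-th power} consists of the $t^m$ sets $B_{j_1}\sqcup\dots\sqcup B_{j_m}$ in $m$ disjoint copies
of $E$, and it is an $\ell^m$-family. For $S\subseteq E$ put
$$
n(S)\eq|\{j:\,S\subseteq B_j\}|,\qquad
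\Omega\eq\sum_{j',j''}2^{|B_{j'}\cap B_{j''}|}=\sum_j\sum_{S\subseteq B_j}n(S).
$$
The {\em canonical pair} of the family is the random pair $(Z,K)$ with
$$
\Pr\{Z=j,\,K=S\}=n(S)/\Omega,\qquad j\in[t],\quad S\subseteq B_j.
$$

\textbf{Lemma 1.}\quad
{\em Let $(Z,K)$ be the canonical pair of an $\ell$-family. Let $J\subseteq B_Z\setminus K$ and
$U\subseteq K\cup J$ be arbitrary random sets, and let $V\eq B_Z\setminus U$. Then}
\begin{equation}\label{key}
H(Z)\le\log\ell+H(K|Z)-2H(U|Z)+H(V)+I(Z;J|K).
\end{equation}

\textbf{Lemma 2.}\quad
{\em Every family of $t$ sets of size at most $N$ has a subfamily whose canonical pair satisfies
$H(Z)\ge\log t-2\lceil\sqrt N\rceil-2$.}

We choose $J$ and $U$ as follows. Fix $\beta_e\in(0,1)$ for $e\in E$, and fix $\tau\in(0,1]$. Let $K_{<e}$
be the part of $K$ that precedes $e$, and define the random variables
$$
p_e\eq\Pr\{e\in K\mid Z,K_{<e}\},\qquad p^+_e\eq p_e+\beta_e(1-p_e),\qquad u_e\eq\min\{p^+_e,\tau\}.
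$$
Using independent coins, put each $e\in B_Z\setminus K$ into $J$ with probability $\beta_e$. Then put each
$e\in K\cup J$ into $U$ with probability $u_e/p^+_e$.

\textbf{Lemma 3.}\quad
{\em For this choice,
$$
H(K|Z)=\E\sum_{e\in B_Z}h(p_e),\qquad H(U|Z)\ge\E\sum_{e\in B_Z}h(u_e),
$$
and for any real numbers $c_e$,}
$$
\E\sum_{e\in B_Z\setminus K}c_e=\E\sum_{e\in B_Z}c_e(1-p_e),\qquad
\E\sum_{e\in V}c_e=\E\sum_{e\in B_Z}c_e(1-u_e).
$$

\textbf{Proof of Statement 1.}\quad
Given an SLD $2_L$-code, put $E=[N]\times\{0,1\}$ and $B_j=\{(i,x_i(j)):\,i\in[N]\}$. The inclusion
$B_j\subseteq B_{j'}\cup B_{j''}$ says that $\x(j')$ and $\x(j'')$ symmetrically cover $\x(j)$. So we have
an $\ell$-family with $\ell=L+1$. Pass to the subfamily of Lemma~2, and take $\beta_e=1/4$ and
$\tau=2-\sqrt2$.

At each position $i$, the set $V$ has no element, the element $(i,0)$, or the element $(i,1)$. A prefix
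code with lengths $1,2,2$ shows that $H(V)\le N+\E|V|$.

Given $K$, each position not occupied by $K$ is occupied by $J$ independently with probability $1/4$,
whatever $Z$ is. Hence the set of positions of $J$ is conditionally independent of $Z$. Given these
positions, $J$ is described by $|J|$ bits. Therefore
$$
I(Z;J|K)\le\E|J|=\tfrac14\,\E|B_Z\setminus K|.
$$
Since $|B_Z|=N$, Lemmas 1 and 3 give $H(Z)\le\log\ell+\E\sum_{e\in B_Z}\psi(p_e)$, where
$$
\psi(p)\eq2+h(p)+\frac{1-p}{4}-2h(u)-u,\qquad u=\min\Big\{\frac{1+3p}{4},\,2-\sqrt2\Big\}.
$$

\textbf{Lemma 4.}\quad
{\em For $0\le p\le1$ we have $\psi(p)\le\log\alpha$.}

Thus $\log t\le\log\ell+N\log\alpha+2\lceil\sqrt N\rceil+2$. The $m$-th power of the original family
comes from a binary code of length $mN$. So the same inequality holds with $t^m$, $\ell^m$, $mN$ in place
of $t$, $\ell$, $N$. Divide by $m$ and let $m\to\infty$. $\quad\square$

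\textbf{Proof of Statement 2.}\quad
We prove a weighted inequality that will also be used later. For $0<\lambda\le1/4$ and $0<\xi<1$ put
\begin{equation}\label{par}
\beta\eq1-\frac1{2(1-\lambda)},\qquad
\theta\eq\frac{(1-\beta)\lambda}{(1-\xi)(1-\lambda)}
\left(\frac{\beta\lambda}{\xi(1-\lambda)}\right)^{\beta/(1-\beta)},
\end{equation}
$$
a\eq\log\frac{1+\theta}{1-\xi},\qquad b\eq\log\frac{1+\theta}{4\lambda}.
$$
The definition of $\theta$ is equivalent to
\begin{equation}\label{theta}
(1-\beta)\log\frac1\theta+d(\beta\,\|\,\xi)=\log\frac{1-\lambda}{\lambda}.
\end{equation}
Assign parameters $(\lambda_e,\xi_e)$ to each $e\in E$, and let $\beta_e,\theta_e,a_e,b_e$ be the resulting
values. We claim that every $\ell$-family of $t$ sets satisfies
\begin{equation}\label{weighted}
\log t\le\log\ell+\sum_{e\in E}\big(a_e(1-Q_e)+b_eQ_e\big),\qquad Q_e\eq\frac{n(\{e\})}{t}.
\end{equation}

Pass to the subfamily of Lemma~2, and use these $\beta_e$ with $\tau=1$. Then
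$1-u_e=(1-\beta_e)(1-p_e)$. Comparing the law of $V$ with the product law that includes $e$ with
probability $\theta_e/(1+\theta_e)$, we get
$$
H(V)\le\sum_{e\in E}\log(1+\theta_e)+\E\sum_{e\in V}\log\frac1{\theta_e}.
$$
Next, $I(Z;J|K)$ is at most the mean divergence of the law of $J$ given $(Z,K)$ from any law that depends
only on $K$. Take the product law that includes each $e\notin K$ with probability $\xi_e$. This gives
$$
I(Z;J|K)\le\E\sum_{e\notin B_Z}\log\frac1{1-\xi_e}+\E\sum_{e\in B_Z\setminus K}d(\beta_e\,\|\,\xi_e).
$$
Substitute both bounds into~\eqref{key} and apply Lemma~3. An element $e\notin B_Z$ contributes $a_e$.
By~\eqref{theta}, an element $e\in B_Z$ contributes $\log(1+\theta_e)+\chi_{\lambda_e}(1-p_e)$, where
$$
\chi_\lambda(y)\eq h(y)-2h\Big(\frac{y}{2(1-\lambda)}\Big)+y\log\frac{1-\lambda}{\lambda}.
$$

\textbf{Lemma 5.}\quad
{\em For $0<\lambda\le1/4$ and $0\le y\le1$ we have $\chi_\lambda(y)\le\log\frac1{4\lambda}$.}

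So an element $e\in B_Z$ contributes at most $b_e$. With $c(B)\eq\sum_{e\notin B}a_e+\sum_{e\in B}b_e$ we
obtain
\begin{equation}\label{maxcost}
\log t\le\log\ell+\max_jc(B_j)+2\big\lceil\sqrt{|E|}\,\big\rceil+2.
\end{equation}
The sum in~\eqref{weighted} is the mean $\bar c$ of $c(B_j)$ over the original family. Fix
$\varepsilon>0$ and use the same parameters in every copy of $E$. By the law of large numbers, for large
$m$ at least $t^m/2$ sets of the $m$-th power have $c\le m(\bar c+\varepsilon)$. Apply~\eqref{maxcost} to
these sets, divide by $m$, and let $m\to\infty$ and then $\varepsilon\to0$. This proves~\eqref{weighted}.

The supports of the codewords of an LD $2_L$-code form an $(L+1)$-family in $[N]$. For
$(\lambda,\xi)=(2/9,1/9)$ we have
\begin{equation}\label{first}
\beta=\frac5{14},\qquad\theta=\frac{81}{392}\Big(\frac{45}{49}\Big)^{5/9},\qquad a=b=\log\gamma<0.4295,
\end{equation}
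and~\eqref{weighted} gives Statement~2. $\quad\square$

\textbf{Proof of Statement 3.}\quad
Take $(\lambda,\xi)=(Q,Q/2)$ for all elements. Uniformly for $0<Q\le1/4$, formulas~\eqref{par} give
$\beta=\frac12+O(Q)$ and $\theta=\frac Q2+O(Q^2)$. Hence
$$
a=\frac{Q}{\ln2}+O(Q^2),\qquad b=\log\frac1Q-2+O(Q).
$$
As $\sum_eQ_e=QN$, the sum in~\eqref{weighted} equals $N(a(1-Q)+bQ)=N(h(Q)-2Q+O(Q^2))$. $\quad\square$

\section{Proof of Theorem 2}
\indent\indent
\textbf{Proof of Statement 1.}\quad
Let $A_1,\dots,A_t$ be the supports of the codewords of an LD $s_L$-code. A union of at most $s$ of them
contains $A_j$ for at most $s+L-1$ indices $j$.

Let $s=2k$. The $t^k$ sets $A_{j_1}\cup\dots\cup A_{j_k}$ form an $(s+L-1)^k$-family.
By~\eqref{weighted} and~\eqref{first},
$$
k\log t\le k\log(s+L-1)+0.4295\,N,
$$
which is the required bound.

Let $s=2k+1$. We also use the parameters $(\lambda,\xi)=(1/6,1/13)$, for which
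\begin{equation}\label{second}
\beta=\frac25,\qquad\theta=\frac{13}{100}\Big(\frac{26}{25}\Big)^{2/3},\qquad a<0.2962,\qquad b<0.7657.
\end{equation}
Fix $j_0\in[t]$. The $t^k$ sets $(A_{j_1}\cup\dots\cup A_{j_k})\setminus A_{j_0}$ form an
$(s+L-1)^k$-family in $[N]\setminus A_{j_0}$. Let $q_e$ be the fraction of the sets $A_j$ that contain $e$.
An element $e\notin A_{j_0}$ is missed by the fraction $y_e\eq(1-q_e)^k$ of the new sets. For each $e$
choose the better of~\eqref{first} and~\eqref{second}. Then~\eqref{weighted} gives
$$
k\log\frac{t}{s+L-1}\le\sum_{e\notin A_{j_0}}f(y_e),\qquad f(y)\eq\min\{0.4295,\;0.7657-0.4695\,y\}.
$$
Averaging over $j_0$, we obtain
$$
\log\frac{t}{s+L-1}\le\frac1k\sum_{e\in[N]}y_e^{1/k}f(y_e)\le\frac Nk\max_{0\le y\le1}y^{1/k}f(y).
$$
For $k=1$ the maximum is at most $0.7657^2/(4\cdot0.4695)<0.3122$.

For $k\ge2$ the maximum is at most $0.4295\cdot0.72^{1/k}$. This is clear for $y\le0.72$. On $[0.72,1]$
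the function $y^{1/k}(0.7657-0.4695\,y)$ decreases, since it peaks at $0.7657/(0.4695(k+1))<0.55$, and
its second factor is below $0.4295$. In both cases we get the exponent $\rho(s)$.

Finally, $3\rho(3)=0.9366$. For $s=2k+1\ge5$ we have $s\rho(s)=g(1/k)$, where
$g(x)\eq0.4295\,(2+x)\,0.72^x$. The function $g$ increases on $[0,1/2]$, and $g(1/2)<0.912$.
$\quad\square$

\textbf{Proof of Statement 2.}\quad
The bound follows from~\eqref{rel} and Statement~1, and its asymptotics from the definition of $\rho$. For
odd $s\ge9$ we have $s\rho(s-1)\le\frac98\cdot0.859<1$. For even $s\ge10$ we have
$s\rho(s-1)\le\frac{10}9\,g(1/4)<\frac{10}9\cdot0.891<1$. $\quad\square$

\appendix
\section{Proofs of Lemmas 1--5}
\indent\indent
\textbf{Proof of Lemma 1.}\quad
The number
$$
M\eq\sum_j\sum_{S\subseteq B_j}n(S)\,n(B_j\setminus S)
$$
counts the quadruples $(j,S,j',j'')$ with $S\subseteq B_j\cap B_{j'}$ and
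$B_j\setminus S\subseteq B_{j''}$. Fix $j'$ and $j''$. Since $B_j\subseteq B_{j'}\cup B_{j''}$, there are
at most $\ell$ choices of $j$. The set $S$ contains $B_j\setminus B_{j''}$ and misses
$B_j\setminus B_{j'}$, so it is determined by its intersection with $B_{j'}\cap B_{j''}$. Hence
\begin{equation}\label{up}
M\le\ell\,\Omega.
\end{equation}
Given $K$, the index $Z$ is uniform on $n(K)$ values. Therefore
\begin{equation}\label{omega}
\log\Omega=H(Z,K)+\E\log n(K)=H(Z,K)+H(Z|K).
\end{equation}
On the other hand, Jensen's inequality gives
$$
\log M\ge H(Z,U)+\E\log n(U)+\E\log n(V).
$$
Given $V$, the index $Z$ takes at most $n(V)$ values. The pairs $(Z,U)$ and $(Z,V)$ determine each other,
so
$$
\E\log n(V)\ge H(Z|V)=H(Z,U)-H(V).
$$
Similarly, since $U\subseteq K\cup J\subseteq B_Z$,
$$
\E\log n(U)\ge\E\log n(K\cup J)\ge H(Z|K,J)=H(Z|K)-I(Z;J|K).
$$
Together with~\eqref{up} and~\eqref{omega}, these inequalities yield
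$$
2H(Z,U)-H(V)+H(Z|K)-I(Z;J|K)\le\log\ell+H(Z,K)+H(Z|K).
$$
The term $H(Z|K)$ cancels. Writing $H(Z,U)=H(Z)+H(U|Z)$ and $H(Z,K)=H(Z)+H(K|Z)$, we obtain~\eqref{key}.
$\quad\square$

\textbf{Proof of Lemma 2.}\quad
For a nonempty $T\subseteq[t]$ and $j\in T$ put
$$
D_T(j)\eq\sum_{j'\in T}2^{|B_j\cap B_{j'}|},\qquad\omega(T)\eq\frac1{|T|^2}\sum_{j\in T}D_T(j).
$$
Then $1\le\omega(T)\le2^N$. Start with $T_0=[t]$, and let $T_{r+1}$ consist of the $j\in T_r$ with
$D_{T_r}(j)\le2\,\omega(T_r)\,|T_r|$. By Markov's inequality, $|T_{r+1}|\ge|T_r|/2$.

Let $m=\lceil\sqrt N\rceil$. Some $r<m$ satisfies $\omega(T_{r+1})\ge2^{-m}\omega(T_r)$, since otherwise
$\omega(T_m)<2^{N-m^2}\le1$. For the canonical pair of the subfamily $T_{r+1}$ and every $j\in T_{r+1}$,
$$
\Pr\{Z=j\}=\frac{D_{T_{r+1}}(j)}{\omega(T_{r+1})\,|T_{r+1}|^2}
\le\frac{2\,\omega(T_r)\,|T_r|}{\omega(T_{r+1})\,|T_{r+1}|^2}
\le\frac{2^{m+2}}{|T_{r+1}|}\le\frac{2^{2m+2}}{t}.
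$$
Hence $H(Z)\ge\log t-2m-2$. $\quad\square$

\textbf{Proof of Lemma 3.}\quad
The formula for $H(K|Z)$ is the chain rule, as $p_e=0$ when $e\notin B_Z$. Let
$F_e\eq(Z,K_{<e},J_{<e},U_{<e})$. The sets $J_{<e}$ and $U_{<e}$ are functions of $Z$, $K_{<e}$ and the
coins of the earlier elements, and these coins are independent of $(Z,K)$. Hence
$\Pr\{e\in K\mid F_e\}=p_e$. The event $e\in B_Z$ is determined by $F_e$, and on this event
$$
\Pr\{e\in K\cup J\mid F_e\}=p^+_e,\qquad\Pr\{e\in U\mid F_e\}=u_e.
$$
This gives the two identities with the numbers $c_e$. Since conditioning does not increase entropy,
$$
H(U|Z)=\sum_{e\in E}H(\mathbf 1_{e\in U}\mid Z,U_{<e})\ge\sum_{e\in E}H(\mathbf 1_{e\in U}\mid F_e)
=\E\sum_{e\in B_Z}h(u_e).\quad\square
$$

\textbf{Proof of Lemma 4.}\quad
Define $p_*$ by $(1+3p_*)/4=2-\sqrt2$. For $p\ge p_*$ we have $u=2-\sqrt2$ and
$2h(u)+u=2\log(1+\sqrt2)$. Also $h(p)+(1-p)/4\le\log(1+2^{1/4})$ for all $p$. So $\psi(p)\le\log\alpha$ on
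$[p_*,1]$.

For $0<p<p_*$ we have $\psi(p)=2+h(p)-p-2h\big(\frac{1+3p}4\big)$, and
$$
\psi'(p)=\log\frac{1-p}{2p}-\frac32\log\frac{3(1-p)}{1+3p}=\frac12\log\frac{(1+3p)^3}{108\,p^2(1-p)}\ge0,
$$
by the inequality of arithmetic and geometric means for $1-p$, $2p$, $2p$. Thus $\psi(p)\le\psi(p_*)$ on
$[0,p_*]$. $\quad\square$

\textbf{Proof of Lemma 5.}\quad
Differentiation gives
$$
\chi''_\lambda(y)\ln2=\frac{2\lambda-y}{y\,(1-y)\,(2-2\lambda-y)},\qquad0<y<1.
$$
So $\chi_\lambda$ is convex on $[0,2\lambda]$ and concave on $[2\lambda,1]$. The point $1-\lambda$ lies in
the second interval, and $\chi'_\lambda(1-\lambda)=0$. Therefore the maximum over $[0,1]$ is attained at
$0$ or at $1-\lambda$. The values at these points are $0$ and $\log\frac1{4\lambda}\ge0$. $\quad\square$

\end{document}
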